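# Gaps Across Sample Sizes: How Much More Data Can Increase the Generalization Error of the Gibbs Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the extent to which the generalization error of a Gibbs algorithm at one sample size constrains its error at a larger sample size is determined. The starting point is an extension of the method of gaps of Perlaza and Zou to nested training datasets. For i.i.d. data, losses in $[0,1]$, any reference measure, and a fixed temperature $\lambda$, the generalization errors at sizes $n<N$ are shown to satisfy
$$\mathsf G_N\le\Big(\sqrt{(n+5)/N}+15/(\lambda N)\Big)\,\mathsf G_n .$$
Binary classification problems are constructed for which $\mathsf G_N/\mathsf G_n$ is asymptotically at least $\sqrt{n/N}+1/(30\lambda N)$. Thus, the first term is asymptotically exact and the second is optimal up to a constant. Two further results are exact. $(i)$ For large $n$ and $\varepsilon=1/(\lambda n)$, the largest factor by which a proportionally larger dataset can increase a nonvanishing generalization error is $(\varepsilon e^\varepsilon-e^\varepsilon+1)/(e^\varepsilon-1-\varepsilon)$. $(ii)$ When $\lambda n\to\infty$, the attainable shapes of the curve $k\mapsto\mathsf G_k$ are precisely those for which $\sqrt k\,\mathsf G_k$ is nonincreasing, whereas every shape is attainable when $\lambda n\to0$.

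## I. Introduction

The *generalization error* of a learning algorithm is the average amount by which the population risk of the learned model exceeds its empirical risk. For the Gibbs algorithm at temperature $\lambda$, it equals $\lambda$ times the sum of the mutual and lautum information between the model and the dataset [3]. The method of gaps of Perlaza and Zou [1] recovers this identity and interprets it as a Pythagorean relation. It also expresses the error through the relative entropy between two instances trained upon independent datasets [1, Sec. V-D]. (The correction [2] concerns the data-driven variant of the method, which is not used here.) Each of these expressions involves a single sample size. They do not indicate whether the error with $n$ data points restricts the error with $N>n$ data points.

Earlier studies of the role of the sample size form two groups. The first group concerns the Gibbs algorithm. For losses in $[0,1]$, its generalization error $\mathsf G_n$ is at most $1/(2\lambda n)$ [4], and $n\mathsf G_n$ converges for each fixed problem [5]. However, the worst-case bound can be far above the error of a given problem, and the limit does not reveal when it sets in. Neither result compares two points of one curve.

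The second group concerns the monotonicity of the population risk [8]. Empirical risk minimization can deteriorate with more data [7], and the risk of linear regression can be given arbitrary ascents and descents as a function of the dimension [9]. Monotonicity has been obtained by tuning ridge regression [10], by modifying the learner [11], and for particular parametric families [12]. A distribution-free fact is that the expected optimal value of an empirical objective is monotone in the sample size [13]. No distribution-free multiplicative comparison of the generalization errors of a Gibbs algorithm at two sample sizes appears to be available.

This work establishes such a comparison and shows by examples how far it can be improved.

### A. Gaps Across Sample Sizes

The upper bounds are obtained in two steps. First, the gaps between instances trained upon nested datasets are evaluated exactly (Lemma 2). Second, these identities are used to trade each new data point for a small change of an auxiliary inverse temperature (Lemma 5). The results are a square-root law that holds from every starting point (Theorem 7) and a bound on the height of any ascent (Theorem 9).

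The matching lower bounds (Theorem 11) and the description of the attainable curves (Theorem 12) use blocks of classifiers that take over from one another as the dataset grows.

Several ingredients come from earlier work:

- Gaps between Gibbs measures on fixed, aggregated datasets were studied in [6].
- Centering at the population Gibbs measure is Catoni's localization [15].
- Lemma 4 is due to Sason and Verdú [14].
- Each block is a random energy model in the sense of Derrida [16].
- Competition between groups of models is a known source of sudden transitions in learning curves [17].

### B. Notation

Logarithms are natural. Relative entropy is denoted by $D(P\|P')$, and $J(P,P')\triangleq D(P\|P')+D(P'\|P)$. The relative entropy between Bernoulli distributions is denoted by $d(p\|q)$. Let
$$\kappa(w)\triangleq\frac1w-\frac1{e^w-1},\qquad \psi(w)\triangleq\frac{1-\kappa(w)}{\kappa(w)}=\frac{we^w-e^w+1}{e^w-1-w},\tag{1}$$
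with $\kappa(0)=1/2$. The function $\kappa$ is decreasing on $\mathbb R$, because $\kappa'(w)=(2\sinh(w/2))^{-2}-w^{-2}$. Moreover, $e^u-1\ge u+u^2/2$ implies
$$\frac1{2+u}\le\kappa(u)\le\frac12,\qquad u\ge0.\tag{2}$$

## II. The Gibbs Algorithm and Its Generalization Error

A *learning problem* consists of a set of data points $\mathcal Z$ with a probability measure $P_Z$, a set of models $\mathcal M$ with a probability measure $Q$, a measurable loss $\ell:\mathcal Z\times\mathcal M\to[0,1]$, and a temperature $\lambda>0$. Throughout, $\beta\triangleq1/\lambda$. Given independent data points $Z_1,Z_2,\ldots$ drawn from $P_Z$, the empirical and population risks are
$$\mathsf L_k(\theta)\triangleq\frac1k\sum_{i=1}^k\ell(Z_i,\theta),\qquad \mathsf R(\theta)\triangleq\mathbb E\,\ell(Z_1,\theta).$$

**Definition 1 (Gibbs Algorithm).** The instance of the Gibbs algorithm trained upon $Z_1,\ldots,Z_k$ is the probability measure $P_k$ with $\mathrm dP_k/\mathrm dQ\propto\exp(-\beta\mathsf L_k)$.

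Since the loss is bounded, a $\sigma$-finite reference measure for which $P_k$ exists is finite. Hence, taking $Q$ to be a probability measure loses no generality.

**Definition 2 (Generalization Error).** The generalization error at sample size $k$ is
$$\mathsf G_k\triangleq\mathbb E\int(\mathsf R-\mathsf L_k)\,\mathrm dP_k .$$

If $I_k$ and $L_k$ denote the mutual and lautum information between the dataset and the model, then $\mathsf G_k=\lambda(I_k+L_k)$ [1], [3].

The analysis embeds $P_k$ in a one-parameter family. Let $\pi$ be the probability measure with $\mathrm d\pi/\mathrm dQ\propto\exp(-\beta\mathsf R)$. For $t\ge0$, define the probability measure $P_k^t$ and the function $K_k$ by
$$\frac{\mathrm dP_k^t}{\mathrm d\pi}\propto e^{t(\mathsf R-\mathsf L_k)},\qquad K_k(t)\triangleq\mathbb E\log\int e^{t(\mathsf R-\mathsf L_k)}\,\mathrm d\pi.\tag{3}$$
The measure $\pi$ depends on neither $k$ nor $t$, and $P_k^\beta=P_k$.

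**Lemma 1.** *The function $K_k$ is smooth, convex, and nondecreasing on $[0,\infty)$, and $K_k'(\beta)=\mathsf G_k$.*

*Proof:* Differentiation gives $K_k'(t)=\mathbb E\int(\mathsf R-\mathsf L_k)\,\mathrm dP_k^t$, which vanishes at $t=0$. The second derivative is the expected variance of $\mathsf R-\mathsf L_k$ under $P_k^t$. ∎

## III. The Method of Gaps for Nested Datasets

### A. Step One: Exact Expressions

A dataset can be enlarged while keeping fixed either the total weight of the data or the weight of each data point. Both cases admit closed-form expressions.

**Lemma 2.** *For all $1\le n<N$ and $t\ge0$,*
$$\mathbb E\,D(P_N^t\|P_n^t)=K_n(t)-K_N(t),\qquad \mathbb E\,J(P_N^t,P_n^t)=t\Big(1-\frac nN\Big)K_n'(t).\tag{4}$$
*For all $k\ge1$ and $u\ge0$, the measures $P=P_k^{ku}$ and $P'=P_{k+1}^{(k+1)u}$ satisfy*
$$\mathbb E\,D(P\|P')=K_{k+1}((k+1)u)-K_k(ku),\qquad \mathbb E\,J(P,P')=u\,K_{k+1}'((k+1)u).\tag{5}$$

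*Proof:* The function $\log(\mathrm dP_N^t/\mathrm dP_n^t)$ equals $t(\mathsf L_n-\mathsf L_N)$ plus a term that is constant in $\theta$ and has expectation $K_n(t)-K_N(t)$. The measure $P_N^t$ is symmetric in $Z_1,\ldots,Z_N$, and $P_n^t$ is independent of $Z_{n+1},\ldots,Z_N$. Therefore,
$$\mathbb E\int(\mathsf L_n-\mathsf L_N)\,\mathrm dP_N^t=0,\qquad \mathbb E\int(\mathsf L_N-\mathsf L_n)\,\mathrm dP_n^t=\Big(1-\frac nN\Big)K_n'(t),$$
which proves (4).

Let $\xi=\mathsf R-\ell(Z_{k+1},\cdot)$. The function $\log(\mathrm dP'/\mathrm dP)$ equals $u\xi$ plus a term that is constant in $\theta$ and has expectation $K_k(ku)-K_{k+1}((k+1)u)$. Independence gives $\mathbb E\int\xi\,\mathrm dP=0$, and symmetry gives $\mathbb E\int\xi\,\mathrm dP'=K_{k+1}'((k+1)u)$. This proves (5). ∎

The choice $t=\beta$ in (4) adds an exact expression and a Pythagorean identity to those in [1].

**Corollary 3.** *For all $n<N$ and $n\le m\le N$,*
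$$\mathsf G_n=\frac{\lambda N}{N-n}\,\mathbb E\,J(P_N,P_n),\qquad \mathbb E\,D(P_N\|P_n)=\mathbb E\,D(P_N\|P_m)+\mathbb E\,D(P_m\|P_n).$$

### B. Step Two: Trading Data Points for Temperature

In (4) and (5), one relative entropy is an increment of $K$, and the sum of both relative entropies is proportional to a slope of $K$. The next lemma controls how the sum is split. It is a form of [14, Theorem 6], and its short proof is included.

**Lemma 4.** *If $\log(\mathrm dP/\mathrm dP')$ takes values in an interval of length $u$, then $D(P\|P')$ and $D(P'\|P)$ both lie between $\kappa(u)J(P,P')$ and $(1-\kappa(u))J(P,P')$.*

*Proof:* Let $w=\log(\mathrm dP/\mathrm dP')$. Since $\int e^w\mathrm dP'=1$, it holds that $|w|\le u$. Hence,
$$D(P'\|P)=\int(e^w-1-w)\,\mathrm dP'=\int\kappa(w)\,w(e^w-1)\,\mathrm dP'\ge\kappa(u)J(P,P').$$
Exchanging $P$ and $P'$ gives the other lower bound. The upper bounds follow by subtraction. ∎

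**Lemma 5.** *Let $t>0$ and $0\le c\le\kappa(2t/k)$. Then,*
$$K_k(t)\le K_{k-1}\big(t-ct/k\big),\qquad k\ge2,\tag{6}$$
$$K_k(t)\le K_{k+1}\big(t+(1-c)t/k\big),\qquad k\ge1.\tag{7}$$

*Proof:* The function $t(\mathsf L_{k-1}-\mathsf L_k)=\frac tk(\mathsf L_{k-1}-\ell(Z_k,\cdot))$ takes values in $[-t/k,t/k]$. From (4) and Lemma 4,
$$K_k(t)\le K_{k-1}(t)-\frac{ct}kK_{k-1}'(t).$$
A convex function lies above its tangents, which gives (6).

Let $u=t/k$. The function $u(\mathsf R-\ell(Z_{k+1},\cdot))$ takes values in $[-u,u]$. From (5), Lemma 4, and convexity,
$$K_k(t)\le K_{k+1}(t+u)-cu\,K_{k+1}'(t+u)\le K_{k+1}(t+u-cu),$$
which is (7). ∎

Iterating (6) and (7) compares values of $K_n$ and $K_N$ in both directions. Such comparisons pass to the slopes as follows.

**Lemma 6.** *Let $t>\beta$ and $x,y\in[0,\beta]$ satisfy $K_N(t)\le K_n(x)$ and $K_n(y)\le K_N(\beta)$. Then,*
$$(t-\beta)\,\mathsf G_N\le\max\{x-y,0\}\,\mathsf G_n .$$

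*Proof:* By Lemma 1, $(t-\beta)\mathsf G_N\le K_N(t)-K_N(\beta)\le K_n(x)-K_n(y)$, and $0\le K_n'\le\mathsf G_n$ on $[0,\beta]$. ∎

## IV. Upper Bounds Obtained via Nested Datasets

### A. A Square-Root Law

**Theorem 7.** *For every learning problem and all $1\le n<N$,*
$$\mathsf G_N\le\left(\sqrt{\frac{n+5}N}+\frac{15}{\lambda N}\right)\mathsf G_n.\tag{8}$$

*Proof:* See Appendix A. ∎

The factor in (8) does not depend on the models, the reference measure, or the data distribution. There is no additive term, so the bound remains informative however small $\mathsf G_n$ is. Once $n\ge1/\lambda$, the error decays from its current value at least as fast as a constant times $\sqrt{n/N}$. The inequality $\sqrt a\le(1+a)/2$ also limits how long an ascent can last.

**Corollary 8.** *If $N\ge n+5+30/\lambda$, then $\mathsf G_N\le\mathsf G_n$.*

### B. The Height of an Ascent

The largest increase over all $N$ is governed by the function $\psi$ in (1).

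**Theorem 9.** *For every learning problem and all $1\le n<N$, with $\varepsilon=1/(\lambda n)$,*
$$\mathsf G_N\le\psi(2\varepsilon)\,\mathsf G_n\tag{9}$$
*and*
$$\mathsf G_N\le\psi(\varepsilon)\,\mathsf G_n+\frac{4(2+\varepsilon)}{\sqrt n\,\log(N/n)}.\tag{10}$$

*Proof:* Let $c=\kappa(2\varepsilon)$ and $x_n=y_N=\beta$. For $n<k\le N$, define
$$x_k=\frac{k}{k-c}\,x_{k-1},\qquad y_{k-1}=\frac{k-1}{k-c}\,y_k.$$
The ratio $x_k/k$ is nonincreasing and $y_k\le\beta$. Hence, $x_k/k\le\varepsilon$ and $y_k/k\le\varepsilon$ for $n\le k\le N$. Lemma 5 therefore applies at every step and gives $K_N(x_N)\le K_n(\beta)$ and $K_n(y_n)\le K_N(\beta)$.

With $\sigma=\sum_{k=n+1}^N(k-c)^{-1}$, the products defining $x_N$ and $y_n$ satisfy $x_N-\beta\ge c\sigma\beta$ and $\beta-y_n\le(1-c)\sigma\beta$. Lemma 6 yields $c\,\mathsf G_N\le(1-c)\mathsf G_n$, which is (9). Inequality (10) is proved in Appendix B. ∎

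The factor $\psi(\varepsilon)$ equals $1+\varepsilon/3+O(\varepsilon^2)$ for small $\varepsilon$ and $\varepsilon-1+o(1)$ for large $\varepsilon$. At $\lambda=1/n$, it equals $1/(e-2)\approx1.39$.

## V. Lower Bounds Obtained via Blocks of Classifiers

### A. Block Problems

**Definition 3 (Block Problem).** Fix $q_j\in(0,1)$, $H_j>0$, and $a_j\in\mathbb R$ for $j=1,\ldots,m$. For each $\beta>0$, consider the following binary classification problem.

- The set $\mathcal M$ is a disjoint union of blocks $\mathcal M_j$ of size $\lceil e^{\beta H_j}\rceil$.
- A pattern $z\in\{0,1\}^{\mathcal M}$ has independent coordinates, and $z_\theta$ is Bernoulli$(q_j)$ for $\theta\in\mathcal M_j$. Every label is zero.
- The model $\theta$ predicts $z_\theta$, so its zero-one loss is $\ell(z,\theta)=z_\theta$.
- For $\theta\in\mathcal M_j$, the reference measure satisfies $Q(\{\theta\})\propto e^{\beta(a_j+q_j)}/|\mathcal M_j|$.

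For $s>0$, let
$$F_j(s)\triangleq\max\big\{g-s\,d(q_j-g\|q_j):\ 0\le g\le q_j,\ \ s\,d(q_j-g\|q_j)\le H_j\big\}.\tag{11}$$
The objective is strictly concave and has positive slope at zero. Its maximizer, denoted by $g_j(s)$, is thus unique and positive. Block $j$ is said to *dominate at $s$* if $a_j+F_j(s)>a_i+F_i(s)$ for all $i\ne j$.

**Lemma 10.** *Assume that block $j$ dominates at $s$. If $\beta\to\infty$ and $\lambda k\to s$, then*
$$\mathsf G_k\to g_j(s),\qquad \lambda I_k\to s\,d\big(q_j-g_j(s)\,\|\,q_j\big).$$

*Proof:* See Appendix C. ∎

### B. Optimality of the Upper Bounds

As $s$ grows, a block can be overtaken by one whose value $F_j$ decreases more slowly. Per unit of generalization error, this value decreases quickly for classifiers that are rarely right and slowly for classifiers that are rarely wrong. A block of the second kind can therefore take over even though it overfits more.

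**Theorem 11.** *In both statements, $\beta\to\infty$, $\lambda n\to s_1$, and $\lambda N\to s_2$.*

*(a) For all $0<s_1<s_2$, there is a problem with two blocks such that $\lim\mathsf G_n>0$ and*
$$\lim\frac{\mathsf G_N}{\mathsf G_n}\ge\sqrt{\frac{s_1}{s_2}}+\frac1{30s_2}.$$

*(b) For all $s_1>0$ and $C<\psi(1/s_1)$, there are $s_2>s_1$ and a problem with two blocks such that $\lim\mathsf G_n>0$ and $\lim\mathsf G_N/\mathsf G_n>C$.*

*Proof:* See Appendix D. ∎

Theorem 7 and part (a) show that, in this limit, the worst-case ratio is
$$\sqrt{n/N}+\Theta\big(1/(\lambda N)\big),$$
with absolute constants valid for all $s_1<s_2$. The lower bound exceeds one when $s_2-s_1<1/30$. Thus, the order $1/\lambda$ in Corollary 8 cannot be reduced.

Inequality (10) and part (b) identify an exact constant. Let $n\to\infty$ with $\lambda n=1/\varepsilon$. Then $\psi(\varepsilon)$ is the smallest $C$ such that $\mathsf G_N\le C\,\mathsf G_n+o(1)$ holds uniformly over learning problems, for every fixed limit of $N/n$ larger than one.

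Using the same temperature at both sample sizes is essential. A block problem run with the same $Q$ at inverse temperature $\tau\beta$, with $\tau\ne1$, is again a block problem, with parameters $H_j/\tau$ and offsets $(a_j+q_j)/\tau-q_j$. Take two blocks with $0<a_1-a_2<(\tau-1)(q_1-q_2)$ and with $H_1,H_2$ small, so that the values in (11) are negligible. Block 1 dominates in the first run and block 2 in the second. Letting $H_1\to0$ makes the ratio of the two errors unbounded.

### C. Attainable Curves and Connections to Information Measures

Fix $0<s_1<\cdots<s_m$. Consider a sequence of learning problems, together with integers $n\to\infty$, and let $n_j=\lceil s_jn\rceil$. The generalization error is said to have *profile* $\gamma\in(0,\infty)^m$ along the sequence if $\mathsf G_{n_j}/\mathsf G_{n_1}\to\gamma_j/\gamma_1$ for every $j$. The profile of the mutual information is defined in the same way.

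**Theorem 12.** *Let $\gamma\in(0,\infty)^m$.*

*(a) The vector $\gamma$ is the profile of the generalization error along some sequence with $\lambda n\to\infty$ if and only if*
$$\sqrt{s_1}\,\gamma_1\ge\sqrt{s_2}\,\gamma_2\ge\cdots\ge\sqrt{s_m}\,\gamma_m.\tag{12}$$
*When (12) holds, the mutual information can simultaneously be given any profile $\iota\in(0,\infty)^m$.*

*(b) The vector $\gamma$ is always the profile of the generalization error along some sequence with $\lambda n\to0$.*

*Proof:* See Appendix E. ∎

Thus, at high temperature, the square-root law is the only constraint on the limiting shape of the curve. It constrains the sum $I_k+L_k$, that is, the squared hypotenuse of the triangle in [1, Sec. V-D]. The mutual information alone obeys no such law.

## VI. Conclusions and Final Remarks

In this work, the method of gaps has been extended to nested datasets and used to compare the generalization errors of a Gibbs algorithm at different sample sizes. At fixed temperature, more data can increase the error only within a window of order $1/\lambda$, and asymptotically by a factor of at most $\psi(1/(\lambda n))$. Finite classes of binary classifiers show that neither restriction can be strengthened.

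The results concern the generalization error and do not assert monotonicity of the population risk. The lower bounds are asymptotic and use exponentially many models. Two questions are left open. The first is the exact coefficient of $1/(\lambda N)$ as a function of $(s_1,s_2)$, which has been located between $1/30$ and $15$. The second is whether the remainder in (10) can be dropped, that is, whether (9) holds with $\psi(\varepsilon)$.

## Appendix A: Proof of Theorem 7

Let
$$\eta=\frac\beta N,\qquad M=N+\tfrac12,\qquad \rho=\sqrt{\frac{n+1/2}{N+1/2}},\qquad \rho'=\sqrt{\frac{n-1/4}{N-1/4}},$$
so that $\rho'\le\sqrt{n/N}\le\rho<1$. The first two parts of the proof supply the two hypotheses of Lemma 6, and the third part applies it.

**Part 1.** It is shown that for every $t>0$,
$$K_N(t)\le K_n\big(t-B(t)\big),\qquad B(t)\triangleq(1-\rho)\frac{tM}{M+2t}.\tag{13}$$
Let $\alpha=t/\sqrt{M+2t}$ and $p(x)=x^2/\alpha^2-2x$. The positive solution of $p(x)=k+1/2$ is
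$$x_k=\alpha^2+\alpha\sqrt{k+1/2+\alpha^2},$$
and $x_N=t$.

Fix $n<k\le N$ and write $x=x_k$. By (2), inequality (6) applies with $c=k/(2(k+x))$. It gives $K_k(x)\le K_{k-1}(x')$, where $x'=x-x/(2(k+x))$. Since $x^2/\alpha^2=k+1/2+2x$,
$$p(x)-p(x')=\Big(k+\frac12+2x\Big)\Big(\frac1{k+x}-\frac1{4(k+x)^2}\Big)-\frac x{k+x}=1+\frac{k-1/2}{4(k+x)^2}.$$
Hence, $p(x')\le k-1/2$, which forces $x'\le x_{k-1}$. Monotonicity gives $K_k(x_k)\le K_{k-1}(x_{k-1})$, and thus $K_N(t)\le K_n(x_n)$. Finally,
$$x_n-\rho t=(1-\rho)\alpha^2+\alpha\Big(\sqrt{n+\tfrac12+\alpha^2}-\sqrt{n+\tfrac12+\rho^2\alpha^2}\Big)\le2(1-\rho)\alpha^2,$$
because $a\mapsto\sqrt{n+1/2+a^2}$ is 1-Lipschitz. This is equivalent to $x_n\le t-B(t)$, which proves (13).

**Part 2.** It is shown that some $y\in(0,\beta]$ satisfies
$$K_n(y)\le K_N(\beta),\qquad \beta-y\le A\triangleq\beta(1-\rho')\big(1+\min\{\eta,1\}\big).\tag{14}$$
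Let $b=\beta(1+\eta)/\sqrt{N-1/4}$ and $y_k=b\sqrt{k-1/4}-\beta\eta$. Then $y_N=\beta$, and $y_k\le\beta\sqrt{k/N}$ for $k\le N$.

Suppose that $y_n>0$. For $n\le k<N$, it follows that $y_k^2/k\le\beta\eta$. With $c=1/(2+2y_k/k)$,
$$\frac{(1-c)y_k}k\le\frac{y_k+y_k^2/k}{2k}\le\frac{b\sqrt{k-1/4}}{2k}\le\frac b{2\sqrt{k+1/4}}\le y_{k+1}-y_k,$$
where the last inequality uses $\sqrt{k+3/4}+\sqrt{k-1/4}\le2\sqrt{k+1/4}$. By (2) and (7), $K_k(y_k)\le K_{k+1}(y_{k+1})$. Hence, $K_n(y_n)\le K_N(\beta)$ whenever $y_n>0$.

Iterating (7) with $c=0$ also gives $K_n(\beta n/N)\le K_N(\beta)$. Since $\beta-y_n=\beta(1-\rho')(1+\eta)$ and $1-n/N\le2(1-\rho')$, the choice $y=\max\{y_n,\beta n/N\}$ satisfies (14).

**Part 3.** Let $t=\beta+B(\beta)\le2\beta$ and $x=t-B(t)$. As $B$ is increasing and $B(t)<t$, it holds that $0<x\le\beta$. From (14),
$$x-y\le A-\big(B(t)-B(\beta)\big).$$
The two terms on the right satisfy
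$$\frac{B(t)-B(\beta)}{t-\beta}=\frac{(1-\rho)M^2}{(M+2\beta)(M+2t)}\ge\frac{1-\rho}{(1+2\eta)(1+4\eta)}\ge(1-\rho)(1-6\eta)$$
and
$$\frac A{t-\beta}\le(1+\delta)(1+\min\{\eta,1\})(1+2\eta)\le(1+\delta)(1+5\eta),$$
where $\delta=(\rho-\rho')/(1-\rho)$. The identity $\rho^2-\rho'^2=\frac34(1-\rho^2)/(N-\frac14)$ implies
$$\delta=\frac{3(1+\rho)}{4(N-\frac14)(\rho+\rho')}\le\frac3{4(N-\frac14)\rho'}=\frac3{4\sqrt{(n-\frac14)(N-\frac14)}}\le\frac1{\sqrt{nN}}<\frac45.$$
Therefore,
$$\frac{x-y}{t-\beta}\le\rho+\delta+11\eta+5\delta\eta\le\rho+\delta+15\eta.$$
Moreover, $\sqrt N(\rho+\delta)\le\sqrt n+5/(4\sqrt n)\le\sqrt{n+5}$. Lemma 6, whose hypotheses are given by (13) and (14), yields (8). ∎

## Appendix B: Proof of Inequality (10)

Making the sample size a Poisson variable halves the range of the log-density produced by one data point. Let $V$ be Poisson with mean $s>0$, independent of the data, and define
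$$\Phi(s,u)\triangleq\mathbb E\log\int\exp\Big(us\,\mathsf R-u\sum_{i=1}^V\ell(Z_i,\cdot)\Big)\mathrm d\pi.$$
Let $\mu$ be the probability measure whose density with respect to $\pi$ is proportional to this integrand. For an independent $Z\sim P_Z$, let $\mu^+$ be the probability measure with $\mathrm d\mu^+/\mathrm d\mu\propto e^{-u\ell(Z,\cdot)}$.

Conditionally on $V=j$, the logarithm and its first derivatives grow at most linearly in $j$, locally uniformly in $(s,u)$. Thus, $\Phi$ is continuously differentiable and can be differentiated term by term. The Poisson weights $p_j$ satisfy $\partial_sp_j=p_{j-1}-p_j$ and $jp_j=sp_{j-1}$. Together with the symmetry in the data points, these identities give
$$\partial_s\Phi=\mathbb E\Big[u\int\mathsf R\,\mathrm d\mu+\log\int e^{-u\ell(Z,\cdot)}\mathrm d\mu\Big]=\mathbb E\,D(\mu\|\mu^+),$$
$$u\,\partial_u\Phi=us\,\mathbb E\Big[\int\ell(Z,\cdot)\,\mathrm d\mu-\int\ell(Z,\cdot)\,\mathrm d\mu^+\Big]=s\,\mathbb E\,J(\mu,\mu^+).$$
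Let $c=\kappa(\varepsilon)$ and $\nu=N/n$. For $0<u\le\varepsilon$, Lemma 4 implies
$$c\,u\,\partial_u\Phi\le s\,\partial_s\Phi\le(1-c)\,u\,\partial_u\Phi.$$
For $s\in[n,N]$, the function $\Phi$ is therefore nonincreasing along $u=\varepsilon(s/n)^{c-1}$ and nondecreasing along $u=(\beta/N)(s/N)^{-c}$. Both paths stay in $u\le\varepsilon$. Writing $\tilde K_k(t)=\Phi(k,t/k)$, it follows that
$$\tilde K_N(\beta\nu^c)\le\tilde K_n(\beta),\qquad \tilde K_n(\beta\nu^{c-1})\le\tilde K_N(\beta).\tag{15}$$

Since the loss lies in $[0,1]$,
$$|\tilde K_k(t)-K_k(t)|\le\frac tk\,\mathbb E|V-k|\le\frac t{\sqrt k}.$$
As $c\le1/2$, this error is at most $\beta/\sqrt n$ for each of the four terms in (15). The argument of Lemma 6 then gives
$$(\nu^c-1)\,\mathsf G_N\le(1-\nu^{c-1})\,\mathsf G_n+4/\sqrt n.$$
Inequality (10) follows from $\nu^c-1\ge c\log\nu$, from $1-\nu^{c-1}\le(1-c)\log\nu$, and from $1/c\le2+\varepsilon$. ∎

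## Appendix C: Proof of Lemma 10

For $\tau>0$, let $F_i(s,\tau)$ be defined as in (11), with the objective replaced by $\tau g-s\,d(q_i-g\|q_i)$. The standard random energy model argument shows that
$$\frac1\beta\log\Big(\frac1{|\mathcal M_i|}\sum_{\theta\in\mathcal M_i}e^{\tau\beta(q_i-\mathsf L_k(\theta))}\Big)\to F_i(s,\tau)\quad\text{in probability}.\tag{16}$$

To verify (16), let $W_l$ be the number of models in $\mathcal M_i$ with exactly $l$ training errors. This variable is binomial and, uniformly in $0\le l\le k$,
$$\mathbb EW_l=\exp\big(\beta[H_i-s\,d(l/k\|q_i)]+o(\beta)\big).$$
By Markov's inequality and a union bound, $W_l\le k^2\,\mathbb EW_l$ for all $l$ with probability tending to one. On this event, $W_l=0$ unless $s\,d(l/k\|q_i)\le H_i+o(1)$. Summing over $l$ gives the upper bound in (16). Values $l/k>q_i$ have a negative objective and do not affect the maximum.

Conversely, let $g\in[0,q_i]$ satisfy $s\,d(q_i-g\|q_i)<H_i$, and let $l=\lfloor k(q_i-g)\rfloor$. Then $\mathbb EW_l\to\infty$, and Chebyshev's inequality gives $W_l\ge\mathbb EW_l/2$ with probability tending to one. Such values of $g$ are dense in the feasible interval, which gives the lower bound.

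The left-hand side of (16) is bounded by $\tau$ in absolute value. The measure $\pi$ is uniform on each block, with $\pi(\mathcal M_i)\propto e^{\beta a_i}$. Hence, with $a^*=\max_ia_i$,
$$\frac{K_k(\tau\beta)}\beta\to\max_i\big(a_i+F_i(s,\tau)\big)-a^*.$$
Near $\tau=1$, the maximum is attained only by $j$. Since the maximizer in (11) is unique, the limit is differentiable at $\tau=1$, with derivative $g_j(s)$. The derivatives of pointwise convergent convex functions converge wherever the limit is differentiable. Therefore, $\mathsf G_k=K_k'(\beta)\to g_j(s)$.

By symmetry, the marginal $\bar P=\mathbb EP_k$ is uniform on each block. By (16), $\bar P(\mathcal M_j)\to1$, so $\lambda D(\bar P\|\pi)\to a^*-a_j$. Finally,
$$I_k=\mathbb E\,D(P_k\|\pi)-D(\bar P\|\pi)=\beta\mathsf G_k-K_k(\beta)-D(\bar P\|\pi).$$
Hence, $\lambda I_k\to g_j(s)-F_j(s)$, which is the stated limit. ∎

## Appendix D: Proof of Theorem 11

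Let $h(\gamma)=(1+\gamma)\log(1+\gamma)-\gamma$ for $\gamma\ge-1$. Given $H>0$ and a small $\delta>0$, a block is said to be of type $+$ if $q_j=1-\delta$ and $H_j=\delta H$. It is of type $-$ if $q_j=\delta$ and $H_j=\delta H$.

As $\delta\to0$, the increasing convex function $\gamma\mapsto d(q_j-\delta\gamma\|q_j)/\delta$ converges to $h(\pm\gamma)$ uniformly on compact sets. Here $\gamma\ge0$, and also $\gamma\le1$ for type $-$. The rescaled feasible intervals in (11) converge as well. Hence, $F_j(s)/\delta$ and $g_j(s)/\delta$ converge to the value $f(s)$ and to the unique maximizer $\gamma(s)$ of
$$\max\{\gamma-s\,h(\pm\gamma):\ s\,h(\pm\gamma)\le H\}.\tag{17}$$
When the constraint is inactive, $f'(s)=-h(\pm\gamma(s))$ and
$$\begin{aligned}&\text{type }+:&&\gamma(s)=e^{1/s}-1,&&f(s)=s\gamma(s)-1,\\ &\text{type }-:&&\gamma(s)=1-e^{-1/s},&&f(s)=1-s\gamma(s).\end{aligned}\tag{18}$$

**Combining two blocks.** Consider a block $A$ of type $+$ and a block $B$ of type $-$, and let
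$$\Delta_A=\frac{f_A(s_1)-f_A(s_2)}{\gamma_A(s_1)},\qquad\Delta_B=\frac{f_B(s_1)-f_B(s_2)}{\gamma_B(s_2)}.$$
Both quantities are positive. Given $0<C<\Delta_A/\Delta_B$, choose $w>0$ such that
$$C<\frac{w\,\gamma_B(s_2)}{\gamma_A(s_1)}<\frac{\Delta_A}{\Delta_B}.$$
Use the scale $\delta$ for $A$ and the scale $w\delta$ for $B$. For small $\delta$, it holds that $g_B(s_2)>C\,g_A(s_1)$ and
$$F_A(s_2)-F_B(s_2)<F_A(s_1)-F_B(s_1).$$
Take $a_A=0$, and take $a_B$ strictly between these two differences. Then $A$ dominates at $s_1$ and $B$ dominates at $s_2$. By Lemma 10, $\lim\mathsf G_n>0$ and $\lim\mathsf G_N/\mathsf G_n>C$. It remains to bound $\Delta_A/\Delta_B$ from below.

**Proof of (a).** Let $r=\sqrt{s_1/s_2}$ and $v=1/s_2$. Note that
$$\frac{h(\gamma)}{\gamma^2}=\int_0^1\frac{1-u}{1+u\gamma}\,\mathrm du\tag{19}$$
is decreasing in $\gamma$. For block $A$, take $H$ so small that the constraint in (17) is active at both $s_1$ and $s_2$. Then $h(\gamma_A(s_2))=r^2h(\gamma_A(s_1))$, and (19) gives $\gamma_A(s_2)\le r\gamma_A(s_1)$. Since $f_A=\gamma_A-H$ at both points, $\Delta_A\ge1-r$. Block $B$ is chosen according to two cases.

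*Case $v\ge5r/2$.* Take $H>s_2$, so that the constraint is inactive. From (18),
$$f_B(s_1)-f_B(s_2)=s_2\gamma_B(s_2)-s_1\gamma_B(s_1)\le(s_2-s_1)\gamma_B(s_2).$$
Thus, $\Delta_B\le(1-r^2)/v$, and $\Delta_A/\Delta_B\ge v/(1+r)\ge v/2\ge r+v/10$.

*Case $v<5r/2$.* Let $\gamma_2=v/5$ and $H=s_2h(-\gamma_2)$. By (19), the equation $s_1h(-\gamma_1)=H$ has a solution with $\gamma_2<\gamma_1\le\gamma_2/r<1/2$. For $i=1,2$, the slope of the objective in (17) at $\gamma_i$ is
$$1+s_i\log(1-\gamma_i)\ge1-2s_i\gamma_i\ge3/5.$$
The constraint is therefore active at both points, so $\gamma_B(s_i)=\gamma_i$. With $\omega=\gamma_2/\gamma_1$, this gives $\Delta_B=(1-\omega)/\omega$.

The expansion $h(-\gamma)/\gamma^2=\sum_{l\ge0}\gamma^l/((l+1)(l+2))$ shows that $(1-\gamma/3)h(-\gamma)/\gamma^2$ has nonnegative coefficients and is increasing. Comparing its values at $\gamma_1$ and $\gamma_2$, with $\zeta=\gamma_2/6$, yields $\omega^2-2\zeta\omega\ge r^2(1-2\zeta)$. Hence,
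$$(\omega-\zeta)^2\ge r^2(1-2\zeta)+\zeta^2\ge r^2(1-\zeta)^2.$$
Since $\omega>2\gamma_2>\zeta$, it follows that $\omega\ge\zeta+r(1-\zeta)$ and $1-\omega\le(1-r)(1-\zeta)$. Therefore,
$$\frac{\Delta_A}{\Delta_B}\ge\frac{(1-r)\omega}{1-\omega}\ge r+\frac\zeta{1-\zeta}>r+\frac v{30}.$$
In both cases, $C=r+v/30$ is admissible, which proves (a).

**Proof of (b).** Let $\varepsilon=1/s_1$. For both blocks, take $H$ so large that the constraint is inactive near $s_1$. From (18), as $s_2\downarrow s_1$,
$$\frac{\Delta_A}{\Delta_B}\to\frac{h(e^\varepsilon-1)/(e^\varepsilon-1)}{h(e^{-\varepsilon}-1)/(1-e^{-\varepsilon})}=\frac{\varepsilon e^\varepsilon-e^\varepsilon+1}{e^\varepsilon-1-\varepsilon}=\psi(\varepsilon).$$
Thus, every positive $C<\psi(\varepsilon)$ is admissible when $s_2$ is close enough to $s_1$. ∎

## Appendix E: Proof of Theorem 12

**Proof of (a).** The necessity of (12) follows from Theorem 7 applied to the sizes $n_j<n_{j+1}$.

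For sufficiency, a diagonal argument shows that the set of attainable pairs $(\gamma,\iota)$ is closed. It can therefore be assumed that $b_j\triangleq\sqrt{s_j}\,\gamma_j$ is strictly decreasing. After multiplying $\gamma$ by a small constant, choose $q_j\in(0,1)$ such that $2q_j(1-q_j)\iota_j=b_j^2$.

Fix $T>0$ and let $H_j=\delta^2\iota_j$. For small $\delta$, the constraint in (11) is active at every point $Ts_i$. Since $d(q-g\|q)\sim g^2/(2q(1-q))$ as $g\to0$, both $g_j(Ts_i)/\delta$ and $F_j(Ts_i)/\delta$ converge to $b_jw_i$ as $\delta\to0$, where $w_i=(Ts_i)^{-1/2}$.

Choose intercepts $c_j$ such that the lines $w\mapsto c_j+b_jw$ with indices $j$ and $j+1$ cross strictly between $w_{j+1}$ and $w_j$. Both $b_j$ and $w_j$ decrease with $j$, so line $j$ is strictly the highest at $w_j$. With $a_j=\delta c_j$ and $\delta$ small, block $j$ thus dominates at $Ts_j$. By Lemma 10, as $\beta\to\infty$ with $\lambda n\to T$,
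$$\mathsf G_{n_j}\to g_j(Ts_j)=\frac{\delta\,\gamma_j}{\sqrt T}\big(1+o_{\delta\to0}(1)\big),\qquad\lambda I_{n_j}\to\delta^2\iota_j.$$
The required sequence is obtained by letting $T\to\infty$, choosing $\delta$ small enough for each $T$, and then choosing $\beta$ large enough.

**Proof of (b).** Rescale $\gamma$ so that $\gamma_j<1$ for all $j$. Let $q_j=\gamma_j$ and $H_j=Ts_j\,d(0\|q_j)$. At the point $Ts_i$, the feasible set of block $j$ in (11) is an interval $[0,\bar g_{ij}]$ that does not depend on $T$. Its endpoint satisfies $\bar g_{ij}=q_j$ for $i\le j$ and $\bar g_{ij}<q_j$ for $i>j$. Moreover,
$$\bar g_{ij}-H_j\le F_j(Ts_i)\le g_j(Ts_i)\le\bar g_{ij},$$
so both middle terms converge to $\bar g_{ij}$ as $T\to0$.

Choose $\delta>0$ such that $m\delta<q_j-\bar g_{ij}$ whenever $i>j$, and let $a_j=-q_j-j\delta$. The limit of $a_j+F_j(Ts_i)$ equals $-j\delta$ for $j\ge i$, and it is smaller than $-m\delta$ for $j<i$. Hence, for small $T$, block $i$ dominates at $Ts_i$. Lemma 10 gives $\mathsf G_{n_i}\to g_i(Ts_i)$ as $\beta\to\infty$ with $\lambda n\to T$. This limit tends to $\gamma_i$ as $T\to0$, and a diagonal sequence completes the proof. ∎
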